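\documentclass[10pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Kahane type inequalities under $k$-wise independence]{On Kahane type inequalities for $k$-wise independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best constant $K(N,p,k)$ comparing the $L_p$ and $L_2$ norms, $2<p<\infty$, of a sum of $N$ $k$-wise independent Rademacher variables with coefficients in an arbitrary normed space. Pass and Spektor found the growth rate $N^{1/2-1/p}$ for $k=2,3$. With real coefficients this rate drops as soon as $k\geq4$. We construct examples showing that with vector coefficients it persists for every fixed $k$. For fixed $p$ and all $2\leq k\leq N$, we prove that $K(N,p,k)$ has order $(N/k)^{1/2-1/p}$, up to a factor $(\log(eN/k))^{1/2-1/p}$. Hence Kahane's inequality holds uniformly in $N$ exactly when $k/N$ is bounded away from zero. For $k=4,5$ we find the sharp leading constant as $N\to\infty$ through powers of $4$. We also show that for exchangeable signs the growth rate is the scalar one, and that $k$-wise independence asymptotically determines the $L_p$ norm of every vector-valued sum exactly when $k\geq N/2-o(N)$.

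\medskip

\noindent 2020 Classification: 46B09, 60E15, 94B75
\end{abstract}

\maketitle

\section{Introduction}

Kahane's inequality \cite{Kah} extends Khintchine's inequality to sums with vector coefficients, and is a basic tool of probability in Banach spaces. Let $\bar\eps=(\bar\eps_1,\dots,\bar\eps_N)$ be uniformly distributed on $\{-1,1\}^N$, and let $x_1,\dots,x_N$ belong to a real normed space. For $2<p<\infty$ the inequality reads
\begin{equation}\label{kahane}
\Big(\EE\Big\|\sum_{i=1}^N\bar\eps_ix_i\Big\|^p\Big)^{1/p}\leq K(p)\Big(\EE\Big\|\sum_{i=1}^N\bar\eps_ix_i\Big\|^2\Big)^{1/2}.
\end{equation}
Here $K(p)$ denotes the best constant valid for all $N$ and all spaces. Borell's proof (see \cite{Pis}) gives $K(p)\leq\sqrt{p-1}$. We ask how much independence \eqref{kahane} requires.

\begin{definition}
A random vector $\eps$ in $\{-1,1\}^N$ is a \emph{$k$-wise independent Rademacher vector} if any $k$ of its coordinates are jointly uniform on $\{-1,1\}^k$. It is \emph{exchangeable} if its law is invariant under permutations of the coordinates.
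\end{definition}

We always assume $2\leq k\leq N$. Vectors in $\R^N$ are multiplied coordinatewise, and $t_S=\prod_{i\in S}t_i$. Thus $\eps$ is $k$-wise independent if and only if $\EE\eps_S=0$ for $1\leq|S|\leq k$. We write $|t|$ for the Euclidean norm and $\|Y\|_p$ for the $L_p$ norm of a random variable. Given $x_1,\dots,x_N$, not all zero, put
$$
F(t)=\Big\|\sum_{i=1}^Nt_ix_i\Big\|,\qquad t\in\R^N,
$$
and define
\begin{equation}\label{constant}
K(N,p,k)=\sup\frac{\|F(\eps)\|_p}{\|F(\eps)\|_2}.
\end{equation}
The supremum is over all normed spaces, all coefficients and all $k$-wise independent Rademacher vectors $\eps$. Restricting it to real coefficients gives the constant $C(N,p,k)$ of Pass and Spektor \cite{PS1}. A subscript $e$ on either constant indicates that $\eps$ is also required to be exchangeable. Our questions are the vector forms of the two posed in \cite{PS1}, with $k$ now allowed to depend on $N$:
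\begin{enumerate}
\item[1.] How large must $k$ be for $K(N,p,k)$ to stay bounded?
\item[2.] How fast does $K(N,p,k)$ grow when $k$ is smaller?
\end{enumerate}

Let us recall the scalar answers. Pass and Spektor \cite{PS1} gave an exchangeable example showing that $C(N,p,k)\geq N^{1/2-1/p}$ for $k=2,3$ and even $N$, and asked what happens for $k\geq4$. Put $m=\lfloor k/2\rfloor$. Moments of order $2m$ are the same as for independent signs, and interpolation \cite[Proposition 2.1]{PS2} gives $C(N,p,k)=O(N^{1/2-m/p})$ for $p\geq2m$. In the other direction, BCH codes provide $k$-wise independent vectors that equal $(1,\dots,1)$ with probability at least a constant times $N^{-m}$; see Peled, Yadin and Yehudayoff \cite{PYY} for this and for sharper bounds. A random permutation makes such a vector exchangeable. Taking equal coefficients, these known results show that for fixed $p$ and $k$,
\begin{equation}\label{scalar}
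C(N,p,k)\asymp C_e(N,p,k)\asymp\max\{1,\,N^{1/2-\lfloor k/2\rfloor/p}\}.
\end{equation}
In particular, a bounded amount of independence restores Khintchine's inequality.

One upper bound for vector coefficients is immediate. Let $\sigma=\max_{|t|\leq1}F(t)$. By the Hahn--Banach theorem there is $a\in\R^N$ with $|a|=\sigma$ and $|\langle a,t\rangle|\leq F(t)$ for all $t$. For pairwise independent $\eps$ we get
\begin{equation}\label{weak}
|\langle a,\eps\rangle|\leq F(\eps)\leq\sigma\sqrt N,\qquad \|F(\eps)\|_2\geq\sigma.
\end{equation}
Since $\EE F(\eps)^p\leq(\sigma\sqrt N)^{p-2}\,\EE F(\eps)^2$, it follows that
\begin{equation}\label{trivial}
1\leq K(N,p,k)\leq N^{1/2-1/p}.
\end{equation}
The example of \cite{PS1} attains the upper bound for $k=2,3$ and even $N$.

Our main result is that, in contrast with \eqref{scalar}, no fixed $k$ improves the order of \eqref{trivial}. More precisely, Theorem \ref{main} places $K(N,p,k)$ between
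$$
\frac13\left(\frac{N}{k\min\{k,\log(eN/k)\}}\right)^{1/2-1/p}\qquad\text{and}\qquad 9\sqrt p\left(\frac Nk\right)^{1/2-1/p}.
$$
This answers the first question: $k$ must be proportional to $N$. It answers the second for fixed $k$, and leaves at most a logarithmic gap when both $k$ and $N/k$ tend to infinity. For $k=4,5$ and $N$ a power of $4$ we also find the leading constant. For example, $K(N,4,4)\sim N^{1/4}/\sqrt2$ along such $N$, whereas $C(N,4,4)\leq3^{1/4}$.

Two further results complete the picture. We prove that $K_e(N,p,k)\leq C_e(N,p,k)+32\sqrt p$. So exchangeable vectors, which supply the extremal example in \cite{PS1}, miss the true growth rate for every fixed $k\geq4$. We also prove that $N/2$ is the sharp threshold for $k$-wise independence to determine $\|F(\eps)\|_p$ within a factor $1+o(1)$, uniformly in $F$.

The codes used below are classical, and the upper bound adapts ideas of Pisier \cite{Pis} and Tiet\"av\"ainen \cite{Tie}. Remark \ref{credit} describes these connections.

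\section{Estimates on $K(N,p,k)$}

We begin with the estimate that holds for all values of the parameters.

\begin{theorem}\label{main}
Let $2<p<\infty$ and $2\leq k\leq N$. Then
$$
\frac13\left(\frac{N}{k\min\{k,\log(eN/k)\}}\right)^{1/2-1/p}\leq K(N,p,k)\leq9\sqrt p\left(\frac Nk\right)^{1/2-1/p}.
$$
\end{theorem}

\begin{proof}
Write $\beta=1/2-1/p\in(0,1/2)$. We first construct the examples and then prove the upper bound.

\medskip
\noindent\emph{The examples.}
Let $k\leq n\leq N$. Suppose that $G$ is a subgroup of $\{-1,1\}^n$ whose uniform distribution is $k$-wise independent, and that $v\in\{-1,1\}^n$ and $\theta>0$ satisfy
\begin{equation}\label{hole}
|\langle v,g\rangle|\leq\theta\qquad\text{for all }g\in G.
\end{equation}
We claim that
\begin{equation}\label{coset}
K(N,p,k)\geq\frac1{\sqrt2}\left(\frac{n^2}{\theta^2}\right)^{\beta}.
\end{equation}
This is clear if $\theta\geq n$, so assume $\delta=\theta^2/n^2<1$. Let $P_G$ and $P_{vG}$ be the uniform measures on $G$ and on the coset $vG$, and let $\eps$ have law
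$$
\delta P_G+(1-\delta)P_{vG}.
$$
Both components are $k$-wise independent, hence so is $\eps$. Take $x_i=(g_i)_{g\in G}\in\ell_\infty(G)$, so that
\begin{equation}\label{norm}
F(t)=\max_{g\in G}|\langle g,t\rangle|.
\end{equation}
Then $F=n$ on $G$. On $vG$ we have $F\leq\theta$, because $\langle g,vh\rangle=\langle v,gh\rangle$. Therefore
$$
\EE F(\eps)^2\leq2\theta^2,\qquad \EE F(\eps)^p\geq\delta n^p=\theta^2n^{p-2}.
$$
Appending $N-n$ independent signs with zero coefficients gives \eqref{coset}. We apply this to two groups.

For the first, let $n$ be the power of $2$ with $N/2<n\leq N$, and suppose $k^2<n$. Index the coordinates by the field $\FF_n$, let $\Tr:\FF_n\to\FF_2$ be the trace, and set
$$
G=\left\{\big((-1)^{\Tr f(z)}\big)_{z\in\FF_n}:\ f\in\FF_n[z],\ \deg f<k\right\}.
$$
By Lagrange interpolation, the values of a uniformly random $f$ at $k$ distinct points are independent and uniform. So $P_G$ is $k$-wise independent. Weil's bound \cite[Theorem 5.38]{LN} states that a polynomial $h\in\FF_n[z]$ of odd degree $j$ satisfies
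$$
\Big|\sum_{z\in\FF_n}(-1)^{\Tr h(z)}\Big|\leq(j-1)\sqrt n.
$$
Let $j$ be the odd member of $\{k,k+1\}$ and put $v_z=(-1)^{\Tr(z^j)}$. Then \eqref{hole} holds with $\theta=k\sqrt n$, and \eqref{coset} gives
\begin{equation}\label{first}
K(N,p,k)\geq\frac12\left(\frac N{k^2}\right)^\beta.
\end{equation}
If $k^2\geq n$, the right side is less than $1$, so \eqref{first} holds in that case too.

For the second group, take $n=N$ and put $\Lambda=\log(eN/k)\geq1$ and
$$
M=\sum_{j=0}^k\binom Nj\leq e^{k\Lambda}.
$$
Choose $\ell$ with $M<2^\ell\leq2M$. We can select $u_1,\dots,u_N\in\FF_2^\ell$ one at a time so that none is a sum of fewer than $k$ of its predecessors, the empty sum included. Any $k$ of the $u_i$ are then linearly independent. Hence the uniform distribution on
\begin{equation}\label{greedy}
G=\left\{\big((-1)^{u_i\cdot w}\big)_{i=1}^N:\ w\in\FF_2^\ell\right\}
\end{equation}
is $k$-wise independent, and $|G|\leq2M$. Let $\theta^2=4Nk\Lambda$. By Hoeffding's inequality, a uniformly random $v$ violates \eqref{hole} with probability at most
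$$
2|G|e^{-\theta^2/(2N)}\leq4e^{-k\Lambda}\leq4e^{-2}<1.
$$
So a suitable $v$ exists, and \eqref{coset} gives $K(N,p,k)\geq2^{-3/2}(N/(k\Lambda))^\beta$. Together with \eqref{first}, this proves the lower bound.

\medskip
\noindent\emph{The upper bound.}
Let $s$ be the smallest even integer with $s\geq p$, so that $4\leq s<2p$. If $k<2s$, then \eqref{trivial} gives $K(N,p,k)\leq2\sqrt p\,(N/k)^\beta$. Assume from now on that $k\geq2s$, and put
$$
d=\left\lfloor\frac k{2s}\right\rfloor,\qquad r=\sqrt{\frac d{4N}}.
$$
Then $d\geq1$, and
\begin{equation}\label{parameters}
2ds\leq k,\qquad 4r^2s\leq\frac12,\qquad \frac1{r^2}\leq\frac{16sN}k.
\end{equation}
Let $Z=\sum_{|U|\leq d}r^{2|U|}$, where $U$ ranges over subsets of $\{1,\dots,N\}$. Define a nonnegative function on $\{-1,1\}^N$ by
$$
W(t)=\frac1Z\Big(\sum_{|U|\leq d}r^{|U|}t_U\Big)^2=\sum_{|S|\leq2d}\lambda_St_S.
$$
Here $Z\lambda_S$ is the sum of $r^{|U|+|V|}$ over the pairs with $|U|,|V|\leq d$ and $U\triangle V=S$. Such a pair is determined by $U\cap V$ and $U\cap S$, and satisfies $|U|+|V|=|S|+2|U\cap V|$. Consequently
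\begin{equation}\label{multipliers}
\lambda_\emptyset=1,\qquad 0\leq\lambda_S\leq(2r)^{|S|}.
\end{equation}
All singletons have the same coefficient $\lambda$. To bound it below, let $B$ be binomial with parameters $N-1$ and $r^2/(1+r^2)$. Then $\EE B\leq d/4$, so $\PP(B<d)\geq3/4$. As $Z\leq(1+r^2)^N$ and $r^2\leq1/32$, we obtain
$$
\lambda=\frac{2r}Z\sum_{j=0}^{d-1}\binom{N-1}jr^{2j}\geq\frac{2r}{1+r^2}\,\PP(B<d)\geq r.
$$

Now let $\eps$ be $k$-wise independent, and normalize $F$ so that $\|F(\eps)\|_2=1$. Fix $y\in\{-1,1\}^N$. Since $2d+1\leq k$, we have the vector identity
$$
\EE\big[W(y\eps)\,\eps\big]=\lambda y.
$$
Because $F$ is a seminorm and $W\geq0$, it follows that
\begin{equation}\label{pointwise}
rF(y)\leq\lambda F(y)\leq\EE\big[W(y\eps)F(\eps)\big]=\EE F(\eps)+R(y)\leq1+|R(y)|,
\end{equation}
where
$$
R(y)=\sum_{1\leq|S|\leq2d}\lambda_Sb_Sy_S,\qquad b_S=\EE\big[F(\eps)\eps_S\big].
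$$
Since $4d\leq k$, the variables $\eps_S$ with $|S|\leq2d$ are orthonormal. Bessel's inequality gives $\sum_{|S|\leq 2d}b_S^2\leq1$.

The polynomial $R^s$ has degree at most $2ds\leq k$ and $s$ is even, so $\|R(\eps)\|_s=\|R(\bar\eps)\|_s$. Bonami's inequality \cite{Bon} states that
$$
\Big\|\sum_Sc_S\bar\eps_S\Big\|_s^2\leq\sum_S(s-1)^{|S|}c_S^2
$$
for all real $c_S$. By \eqref{parameters} and \eqref{multipliers}, it yields
$$
\|R(\eps)\|_s^2\leq\sum_{1\leq|S|\leq2d}(4r^2s)^{|S|}b_S^2\leq4r^2s.
$$

Finally, \eqref{pointwise} implies $F\leq\min\{F,1/r\}+|R|/r$ on $\{-1,1\}^N$. Our normalization gives $\EE\min\{F(\eps),1/r\}^p\leq r^{2-p}$. Thus
$$
\|F(\eps)\|_p\leq r^{-2\beta}+2\sqrt s\leq\left(\frac{16sN}k\right)^\beta+2\sqrt s\leq6\sqrt s\left(\frac Nk\right)^\beta.
$$
Since $6\sqrt s\leq9\sqrt p$, the proof is complete.
\end{proof}

\begin{corollary}
Fix $2<p<\infty$. For each fixed $k\geq2$ we have $K(N,p,k)\asymp N^{1/2-1/p}$. For a sequence $2\leq k_N\leq N$, the constants $K(N,p,k_N)$ are bounded if and only if $\inf_Nk_N/N>0$. If $k_N=o(N)$, then
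$$
K(N,p,k_N)=(N/k_N)^{1/2-1/p+o(1)}.
$$
\end{corollary}

\begin{remark}\label{credit}
The first group in the proof is a dual BCH type code, and the second comes from Varshamov's greedy construction; see \cite{MS}. Tiet\"av\"ainen \cite{Tie} used low degree polynomials to bound the covering radius of a code in terms of its dual distance, and compared his bound with the one that Weil's estimate gives for dual BCH codes. Averaging a norm against a Riesz product is Pisier's method \cite{Pis} for comparing Sidon series with Rademacher series, and $W$ is a low degree substitute for that product. The factor $\sqrt{N/k}$ also appears in Barvinok's approximation of norms by polynomials \cite{Bar}.
\end{remark}

\begin{remark}
We do not know which side of Theorem \ref{main} is closer to the truth when $k\to\infty$ and $k=o(N)$. Take $n=N$ and $G=-G$. The Hamming distance from $v$ to $G$ is then $(N-\max_{g\in G}|\langle v,g\rangle|)/2$. So \eqref{coset} and the upper bound show that $G$ has covering radius at most $N/2-c\sqrt{kN}$, which is Tiet\"av\"ainen's bound apart from the value of $c$. An upper bound of smaller order in Theorem \ref{main} would improve the order of his bound for these linear codes. Bazzi \cite{Baz} proved that this order is sharp for general $k$-wise independent distributions when $k\leq N^{1/3}/\log^2N$, and left the linear case open. His examples keep a distribution far from one point. Our construction needs two such distributions to be far from each other.
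\end{remark}

We next look at the constant in front of $N^{1/2-1/p}$. It equals $1$ for $k=2,3$ and even $N$. For $k=4,5$ the relevant number is
$$
c_p=\left(\frac2p\right)^{1/p}\left(1-\frac2p\right)^{1/2-1/p}.
$$
Differentiation shows that
\begin{equation}\label{cp}
c_p^p=\max_{u\geq0}\frac u{(1+u)^{p/2}},\qquad\text{with the maximum at }u=\frac2{p-2}.
\end{equation}

\begin{theorem}\label{sharp}
Let $2<p<\infty$ and $\eta=\min\{1,p-2\}$. For $4\leq k\leq N$,
\begin{equation}\label{four}
K(N,p,k)^p\leq\big(c_p^p+\sqrt3\,N^{-\eta/2}\big)N^{p/2-1}.
\end{equation}
If $k\in\{4,5\}$ and $N\to\infty$ through powers of $4$, then
$$
K(N,p,k)=(c_p+o(1))\,N^{1/2-1/p}.
$$
\end{theorem}

\begin{proof}
Let $N=4^j$ with $j\geq2$. The Kerdock code \cite[Chapter 15]{MS} is a set $\mathcal K\subset\{-1,1\}^N$ of $N^2$ points with $\mathcal K=-\mathcal K$ and the following property. For each $g\in\mathcal K$, the number $|\langle g,h\rangle|$ equals $N$ for two points $h\in\mathcal K$, equals $0$ for $2N-2$ of them, and equals $\sqrt N$ for the remaining $N^2-2N$.

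Let $\eps$ be uniform on $\mathcal K$. We recall why it is $5$-wise independent. If $\eps'$ is an independent copy, then
$$
\sum_{i_1,\dots,i_4}\big(\EE\,\eps_{i_1}\eps_{i_2}\eps_{i_3}\eps_{i_4}\big)^2=\EE\langle\eps,\eps'\rangle^4=3N^2-2N.
$$
The quadruples whose entries match in pairs already contribute $3N^2-2N$. Hence $\EE\eps_S=0$ for $|S|=2,4$. For odd $|S|$ the same follows from $\mathcal K=-\mathcal K$.

For large $N$, choose $A\subset\mathcal K$ with $A=-A$ and $|A|=2\lfloor N/(p-2)\rfloor$. Put $u=|A|/N$ and $F(t)=\max_{g\in A}|\langle g,t\rangle|$. Then $F=N$ on $A$, which has probability $u/N$, and $F\leq\sqrt N$ on $\mathcal K\setminus A$. So $\EE F(\eps)^2\leq(1+u)N$ and $\EE F(\eps)^p\geq uN^{p-1}$. Since $u\to2/(p-2)$, \eqref{cp} gives
$$
K(N,p,4)^p\geq K(N,p,5)^p\geq(c_p^p-o(1))N^{p/2-1}.
$$

It remains to prove \eqref{four}. Let $\eps$ be any $4$-wise independent vector, and scale $F$ so that $\sigma=1$ in \eqref{weak}. Put $Y=F(\eps)$ and $L=\langle a,\eps\rangle$. Then
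$$
|L|\leq Y\leq\sqrt N,\qquad \EE L^2=1,\qquad \EE L^4\leq3,
$$
and $\EE Y^2=1+u$ for some $u\geq0$. Pointwise,
$$
Y^p=Y^{p-2}(Y^2-L^2)+Y^{p-2}L^2\leq N^{p/2-1}\Big[Y^2-L^2+(Y^2/N)^{\eta/2}L^2\Big].
$$
The Cauchy--Schwarz and Jensen inequalities give
$$
\EE Y^p\leq N^{p/2-1}\left[u+\sqrt3\left(\frac{1+u}N\right)^{\eta/2}\right].
$$
Dividing by $(1+u)^{p/2}$ and using \eqref{cp}, we obtain \eqref{four}.
\end{proof}

\section{Estimates on $K_e(N,p,k)$}

We now restrict attention to exchangeable vectors. When the coefficients sum to zero, a standard conditioning argument shows that pairwise independence is already enough.

\begin{lemma}\label{slice}
Let $N\geq4$ and $1\leq q<\infty$, and let $y_1,\dots,y_N$ be elements of a normed space with $\sum_iy_i=0$. If $\eps$ and $\eps'$ are exchangeable, pairwise independent Rademacher vectors, then
$$
\Big\|\sum_{i=1}^N\eps_iy_i\Big\|_q\leq4\,\Big\|\sum_{i=1}^N\eps'_iy_i\Big\|_q.
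$$
\end{lemma}

\begin{proof}
Order $\{1,\dots,N\}$ uniformly at random and let $J_j$ be the set of the first $j$ indices. Put $Y_j=\sum_{i\in J_j}y_i$ and $h(j)=\|Y_j\|_q$. Since the $y_i$ sum to zero, $h(j)=h(N-j)$. For $0\leq j\leq n=\lfloor N/2\rfloor$ we have
$$
\EE[Y_j\mid J_n]=\frac jn\,Y_n,\qquad \EE[Y_n\mid J_j]=\frac{N-n}{N-j}\,Y_j.
$$
Jensen's inequality therefore gives
$$
\frac{2j}N\,h(n)\leq h(j)\leq2h(n).
$$

Let $T=\frac1N\sum_i\eps_i$. Given $T$, the set $\{i:\eps_i=1\}$ is uniform among the sets of its size. So the conditional $L_q$ norm of $\sum_i\eps_iy_i$ is $2h(j)$ with $j=N(1-|T|)/2$. This lies between $2(1-|T|)h(n)$ and $4h(n)$. Pairwise independence gives $\EE|T|\leq N^{-1/2}\leq1/2$, and hence
$$
h(n)\leq\Big\|\sum_i\eps_iy_i\Big\|_q\leq4h(n).
$$
The same bounds hold for $\eps'$.
\end{proof}

\begin{corollary}
For $2<p<\infty$ and $2\leq k\leq N$,
$$
C_e(N,p,k)\leq K_e(N,p,k)\leq C_e(N,p,k)+32\sqrt p.
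$$
In particular, for fixed $p$ and $k$ we have $K_e(N,p,k)\asymp\max\{1,N^{1/2-\lfloor k/2\rfloor/p}\}$, which is $o(K(N,p,k))$ when $k\geq4$.
\end{corollary}

\begin{proof}
The first inequality is clear, and for $N\leq3$ the second follows from \eqref{trivial}. Let $N\geq4$, let $\eps$ be exchangeable and $k$-wise independent, and normalize so that $\|F(\eps)\|_2=1$. With $x=\sum_ix_i$ and $T=\frac1N\sum_i\eps_i$, write
$$
\sum_i\eps_ix_i=Tx+Y,\qquad Y=\sum_i\eps_i\Big(x_i-\frac xN\Big).
$$
By \eqref{weak}, $\|x\|\leq\sigma\sqrt N\leq\sqrt N$. Thus $\|Tx\|_2\leq1$ and $\|Tx\|_p\leq C_e(N,p,k)$. It follows that $\|Y\|_2\leq2$.

We pass from $\eps$ to $\bar\eps$ by Lemma \ref{slice}, apply \eqref{kahane}, and return by the lemma. This gives $\|Y\|_p\leq16\sqrt p\,\|Y\|_2\leq32\sqrt p$, proving the second inequality. The last assertion follows from \eqref{scalar} and Theorem \ref{main}.
\end{proof}

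\section{Estimates for $k$ proportional to $N$}

When $k$ is proportional to $N$, Theorem \ref{main} recovers \eqref{kahane} up to a constant factor. We finish by determining when the moments themselves become those of independent signs. For $1\leq p<\infty$, let $D(N,p,k)$ be the least $D$ such that
$$
D^{-1}\|F(\bar\eps)\|_p\leq\|F(\eps)\|_p\leq D\,\|F(\bar\eps)\|_p
$$
for all coefficients in all normed spaces and all $k$-wise independent $\eps$.

\begin{theorem}\label{half}
Fix $1\leq p<\infty$ and let $2\leq k_N\leq N$. Then $D(N,p,k_N)\to1$ if and only if $\liminf_Nk_N/N\geq1/2$.
\end{theorem}

\begin{proof}
Write $k=k_N$. Suppose first that $k\leq\alpha N$ along a subsequence, where $\alpha<1/2$. Let $H$ be the binary entropy function, and choose $\gamma\in(0,1/2)$ with $H(\alpha)+H(\gamma)<1$. Take $G$ as in \eqref{greedy} and $F$ as in \eqref{norm}. Then $|G|\leq2^{H(\alpha)N+1}$, and $F=N$ on $G$.

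A point of $\{-1,1\}^N$ with $F>(1-2\gamma)N$ is within Hamming distance $\gamma N$ of $G\cup(-G)$. Hence
$$
\PP\big(F(\bar\eps)>(1-2\gamma)N\big)\leq4\cdot2^{(H(\alpha)+H(\gamma)-1)N}\longrightarrow0.
$$
So $\|F(\bar\eps)\|_p\leq(1-2\gamma+o(1))N$ along the subsequence. Taking $\eps$ uniform on $G$ shows that $D(N,p,k)$ does not tend to $1$.

Conversely, suppose that $n=\min\{N,2k\}$ satisfies $n/N\to1$, and let $\eps$ be $k$-wise independent. We show that most marginals of $\eps$ on slightly fewer than $n$ coordinates are almost uniform. For $J\subset\{1,\dots,N\}$ put
$$
\chi(J)=\Big(\sum_{\emptyset\neq S\subset J}(\EE\eps_S)^2\Big)^{1/2}.
$$
If $|\varphi|\leq1$ and $\varphi$ depends only on the coordinates in $J$, then Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{test}
|\EE\varphi(\eps)-\EE\varphi(\bar\eps)|\leq\chi(J).
\end{equation}

To bound $\chi(J)$ for $|J|=n$ we use the positivity argument behind Friedman's bound for orthogonal arrays \cite{Fri}. Let $f$ be the density of $(\eps_i)_{i\in J}$ with respect to the uniform probability measure. Let $f^{(i)}$ be $f$ with the sign of its $i$-th argument reversed. Then
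$$
0\leq\sum_{i\in J}\int ff^{(i)}=\sum_{S\subset J}(n-2|S|)(\EE\eps_S)^2\leq n-\chi(J)^2,
$$
since every nonempty $S$ with $\EE\eps_S\neq0$ has $|S|>k\geq n/2$. Thus $\chi(J)^2\leq N$.

Take $N$ large and put $\ell=n-\lceil\sqrt N\rceil$. A uniform $\ell$-subset of $J$ contains a given $S\subset J$ with $|S|\geq n/2$ with probability at most $(\ell/n)^{n/2}\leq e^{-\sqrt N/2}$. Therefore the average of $\chi$ over all $\ell$-subsets of $\{1,\dots,N\}$ is at most
$$
\tau=\sqrt N\,e^{-\sqrt N/4}.
$$
Let $I$ be a uniform $(\ell-1)$-subset, independent of $\eps$ and $\bar\eps$, and put $\rho=(\ell-1)/N$. Then $\rho\to1$, and
\begin{equation}\label{average}
\EE\chi(I)\leq\tau,\qquad \EE\sum_{i\notin I}\chi(I\cup\{i\})\leq N\tau.
\end{equation}

Normalize $F$ so that $\|F(\bar\eps)\|_p=1$. All $o(1)$ terms below are uniform in $F$ and $\eps$. We have $\|x_i\|=F(\EE[\bar\eps_i\bar\eps])\leq1$, so $F(t)\leq\sum_i|t_i|$. Let $\one_I$ be the indicator vector of $I$. The identities
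$$
\EE[\bar\eps\one_I\mid\bar\eps]=\rho\bar\eps,\qquad \EE[\bar\eps\mid I,\bar\eps\one_I]=\bar\eps\one_I
$$
and Jensen's inequality give $\rho\leq\|F(\bar\eps\one_I)\|_p\leq1$. By \eqref{test} and \eqref{average},
$$
\big|\EE F(\eps\one_I)^p-\EE F(\bar\eps\one_I)^p\big|\leq N^p\tau=o(1).
$$
Hence $\|F(\eps\one_I)\|_p=1+o(1)$. Since $\EE[\eps\one_I\mid\eps]=\rho\eps$, we conclude that $\|F(\eps)\|_p\leq1+o(1)$.

For the reverse inequality, write $\EE[\eps\mid I,\eps\one_I]=\eps\one_I+w$, where $w\in[-1,1]^N$ vanishes on $I$. For fixed $I$ and $i\notin I$, the variable $w_i$ is a function of $(\eps_j)_{j\in I}$. Applying \eqref{test} to $\eps_i\sgn w_i$, whose counterpart for independent signs has mean zero, gives
$$
\EE\big[|w_i|\mid I\big]=\EE\big[\eps_i\sgn w_i\mid I\big]\leq\chi(I\cup\{i\}).
$$
By \eqref{average}, $\EE F(w)^p\leq N^{p-1}\,\EE\sum_i|w_i|\leq N^p\tau=o(1)$. A final use of Jensen's inequality yields
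$$
\|F(\eps)\|_p\geq\|F(\eps\one_I+w)\|_p\geq\|F(\eps\one_I)\|_p-\|F(w)\|_p=1-o(1),
$$
as required.
\end{proof}

\begin{remark}
For $2<p<\infty$ the constants $K(N,p,N)$ increase to $K(p)$, and
$$
K(N,p,N)\leq K(N,p,k)\leq D(N,p,k)\,D(N,2,k)\,K(N,p,N).
$$
Theorem \ref{half} therefore gives $K(N,p,k_N)\to K(p)$ whenever $k_N\geq N/2-o(N)$. We do not know whether a smaller proportion of independence suffices for this weaker conclusion.
\end{remark}

\end{document}
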